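# Proper Bayes minimax estimators of location in every dimension for heavy-tailed Student t samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of a $p$-dimensional location vector, under sum of squared errors loss, from $n\ge2$ independent Student $t$ observations with $\nu$ degrees of freedom, or from other densities with the same tails. For every $p\ge1$ and $n\ge2$, we show that a proper Student $t$ prior yields a minimax estimator when $(n-1)\nu$ exceeds 2 by a sufficiently small amount. Thus proper Bayes minimax estimators can exist even on the real line. For $n=2$ and $2<\nu<4$ we locate the threshold. Such priors exist when $p\ge4$, and when $p\le3$ and $\nu<\nu_p$, where $\nu_p>2+p/2$ is the unique zero of an explicit integral. When $p\le 3$ and $\nu_p<\nu<4$, no proper prior with tails heavier than those of the sampling density yields a minimax estimator. This converse assumes neither symmetry nor smoothness of the prior.

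*AMS subject classification:* 62C20; 62C15; 62C10

*Keywords:* Minimax estimators; Proper Bayes estimators; Student $t$ distribution; Variance mixtures of normals; Pitman estimator

## 1. Introduction

This paper concerns the existence of location estimators which are both proper Bayes and minimax under quadratic loss. For a normal mean, Strawderman [15] constructed such estimators for $p\ge5$, and he showed in [16] that no spherically symmetric prior produces one for $p\le4$. Fourdrinier et al. [6] gave broad classes of suitable priors, including Student $t$ priors. Bhagwat et al. [1] recently obtained multiple shrinkage versions.

For one observation from a variance mixture of normals, Strawderman [17] found generalized Bayes minimax estimators, and Maruyama and Takemura [11] treated other spherical laws. Proper Bayes minimax estimators for variance mixtures are due to Maruyama [10] and to Fourdrinier, Kortbi and Strawderman [5]. All of these proper Bayes constructions need $p\ge5$, and heavy tails appear in them as an obstacle. For Student $t$ sampling with a Student $t$ prior, the condition in [5] requires $\nu>2+p^2/(p-4)$, and hence more than 18 degrees of freedom.

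We show that, with more than one observation, heavy tails can remove the restriction on the dimension altogether. Our starting point is the remark in [5] that a prior equal to the sampling density gives the estimator $X/2$. A second observation acts as just such a prior. When two Student $t$ observations are far apart, the likelihood has two equal peaks. The best equivariant (Pitman) estimator lies halfway between them, where the parameter is very unlikely to be, and a prior can break the tie. If $\nu<4$, these rare samples determine the risk difference for distant parameter values. The Laplacian of the classical theory is then replaced by a nonlinear integral operator of order $\nu-2$.

There are three main results.

- Theorem 3.1 gives proper Bayes minimax estimators for every $p\ge1$ and $n\ge2$, when $(n-1)\nu$ is slightly larger than 2.
- Theorem 3.2, for $n=2$ and $2<\nu<4$, gives the critical tail exponent for Student type priors with tails heavier than the sampling density. It yields proper Bayes minimax estimators when $p\ge4$ or $\nu<\nu_p$.
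- Theorem 3.3 shows that, for $n=2$, $p\le3$ and $\nu_p<\nu<4$, every proper prior with tails heavier than the sampling density fails.

The closest earlier work in low dimensions concerns admissibility. Under moment conditions, the Pitman estimator is admissible, and hence uniquely minimax, for $p\le2$ (Stein [14], James and Stein [9], Brown [3], Eaton [4]). Perng [12] and Fox [7] showed by examples that a best invariant estimator can be inadmissible when the moment condition fails. Fox's example has two i.i.d. observations. Takanashi and McAlinn [18] relate heavy tails to inadmissibility in Kullback–Leibler prediction. Inadmissibility is a weaker conclusion than the existence of a dominating proper Bayes rule, which is what we establish.

Section 2 introduces the model and the basic risk bounds. The main results are in Section 3, examples are in Section 4, and Section 5 lists what remains open. Most of the lemmas are proved in the Appendix.

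## 2. The Bayes estimators and their risk

Let $X_i=\theta+Z_i$, $i=1,\dots,n$, where $n\ge2$ and the $Z_i$ are independent with known density $f$ on $\mathbb R^p$. The loss is $|\delta-\theta|^2$, where $|\cdot|$ is the Euclidean norm. Write $\langle z\rangle=(1+|z|^2)^{1/2}$. We assume throughout that

$$K^{-1}\langle z\rangle^{-a}\le f(z)\le K\langle z\rangle^{-a},\qquad a=p+\nu, \tag{2.1}$$

and that $N=(n-1)\nu$ lies in $(2,4)$. We put $\alpha=N-2$. For the results specific to $n=2$ we also assume

$$f(-z)=f(z),\qquad \lim_{|z|\to\infty}|z|^af(z)=c_f. \tag{2.2}$$

Both conditions hold for the $p$-variate Student $t$ density. More generally, they hold for a variance mixture of normals whose mixing density satisfies $E[V^{-p/2}]<\infty$ and $v^{1+\nu/2}g(v)\to c\in(0,\infty)$ as $v\to\infty$. This follows on substituting $v=|z|^2s$ in the mixture integral. No monotone likelihood ratio property is needed.

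With $L(t)=\prod_if(x_i-t)$, the Bayes estimator for a prior $\pi$ is

$$\delta_\pi(x)=\frac1{m_\pi(x)}\int tL(t)\,\pi(dt),\qquad m_\pi(x)=\int L(t)\,\pi(dt).$$

Our constructions use the priors

$$\pi(\theta)=R_\theta^{-k},\qquad R_\theta=(A^2+|\theta|^2)^{1/2},\qquad A\ge1,\quad 0\le k<a. \tag{2.3}$$

For $k>p$ this is, up to normalization, a Student $t$ density with $k-p$ degrees of freedom. For $k=0$ it gives the Pitman estimator $\delta_0$, and the subscript 0 will always refer to this case.

Let $Y=(X_2-X_1,\dots,X_n-X_1)$, which has density $y\mapsto m_0(0,y)$. Let $S=\theta-\delta_0(X)$. The law of $(S,Y)$ does not depend on $\theta$, and $E[S\mid Y]=0$. Let $\theta'$ be a draw from the posterior under $\pi$, and put $U_\pi=\theta'-\theta$. By translation invariance, $U_0=S'-S$, where $S$ and $S'$ are independent and identically distributed given $Y$.

We write $\lesssim$ for an inequality up to a constant independent of $\theta$, $A$, $t$ and the data. We write $\asymp$ when it holds in both directions.

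**Lemma 2.1.** *Let $\pi$ be given by (2.3). Suppose that $n=2$, or that $n=3$ and $k\nu<pa$, or that $\nu<p$. Then there is $\kappa\in(0,1]$ such that, for $t\ge1$,*

$$P(|U_0|>t)\lesssim t^{-N},\qquad P_\theta(|U_\pi|>t)\lesssim t^{-N}\min\{1,(R_\theta/t)^\kappa\}\quad\text{if }k>0, \tag{2.4}$$

$$P_\theta\Big(|U_\pi|>3t,\ \max_{i,j}|X_i-X_j|\le t\Big)\lesssim t^{-N-\kappa}, \tag{2.5}$$

$$P\Big(\min_i|\theta'-x_i|>t\ \Big|\ X=x\Big)\lesssim t^{-\nu}+\sum_iR_{x_i}^{-\kappa}\,1\{t\le2R_{x_i}\}. \tag{2.6}$$

*The lemma does not require $2<N<4$. For fixed $p,n,k,K$, the constants and $\kappa$ can be chosen locally uniformly in $\nu$.*

Under these hypotheses $\delta_0$ has the finite constant risk $\frac12E|U_0|^2$, since $N>2$. For an estimator $\delta$, define the gain and its expectation by

$$G=|\delta_0-\theta|^2-|\delta-\theta|^2,\qquad D(\theta)=E_\theta[G].$$

The next bound is a localized form of an inequality used by Stein [14] and Eaton [4].

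**Lemma 2.2.** *Let $\varphi$ be Lipschitz with compact support, and let $\Omega$ be an event determined by $Y$. For every estimator and every $R>0$,*

$$\int\varphi^2(\theta/R)\,E_\theta[G;\Omega]\,d\theta\le C_\varphi R^p\,E\big[|U_0|^2\min(1,|U_0|^2/R^2);\Omega\big]. \tag{2.7}$$

When $\Omega$ is the whole space, the right-hand side is $o(R^p)$. Hence $\inf_\theta D(\theta)\le0$ for every estimator, which recovers the minimaxity of $\delta_0$. Therefore *an estimator is minimax if and only if $D(\theta)\ge0$ for all $\theta$.*

The last lemma of this section controls the samples whose posterior is narrow compared with $R_\theta$.

**Lemma 2.3.** *Let $\delta=\delta_\pi$ with $\pi$ as in Lemma 2.1. Put $R=R_\theta$ and $\eta=E[|U_0|\min(1,|U_0|/R)\mid Y]$. For $j=1,2$ let*

$$b_j^\pi=E\big[|U_\pi|^j;\,|U_\pi|>R/2\mid X\big].$$

*Then, for every event $\Omega$ determined by $Y$,*

$$-C\,E_\theta[\eta^2+b_2^\pi+Rb_1^0;\Omega]\le E_\theta[G;\Omega]\le C\,E_\theta[\eta^2+b_2^\pi+b_2^0;\Omega], \tag{2.8}$$

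*where $C$ depends only on $p$ and $k$.*

## 3. Proper Bayes minimax estimators

Our first result covers all dimensions and all sample sizes $n\ge2$. It needs no symmetry of $f$.

**Theorem 3.1.** *Let $p\ge1$, $n\ge2$, $K\ge1$ and $p<k<p+2/(n-1)$. There is $\varepsilon>0$ with the following property. If $f$ satisfies (2.1) and*

$$2<(n-1)\nu<2+\varepsilon,$$

*then, for every $A\ge1$, the Bayes estimator for the proper prior (2.3) is minimax. Its risk is strictly smaller than that of $\delta_0$ at every $\theta$.*

**Proof.** The hypotheses of Lemma 2.1 hold at $\nu=2/(n-1)$. Indeed $k<a$ there; if $n=3$ then $k\nu=k<pa$; and if $n\ge4$ then $\nu<1\le p$. Restrict $\nu$ to a small neighborhood of this value, on which $N\le3$. All constants below are then independent of $\nu$.

Put $R=R_\theta$. Integrating (2.4) gives

$$E_\theta b_2^\pi\lesssim R^{-\alpha},\qquad R\,Eb_1^0\lesssim R^{-\alpha}.$$

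The factor $(R/t)^\kappa$ in (2.4) keeps the first constant bounded as $\alpha\to0$. Splitting $\eta$ according to whether $|U_0|\le R$, we also get

$$E\min(\eta^2,R^2)\le2R^{-2}E[|U_0|^4;|U_0|\le R]+2R\,E[|U_0|;|U_0|>R]\lesssim R^{-\alpha}.$$

Lemma 2.3 now gives $E_\theta[G;\eta\le R]\ge-CR^{-\alpha}$. On the complementary event, Jensen's inequality gives

$$E_\theta[|\delta_\pi-\theta|^2;\eta>R]\le R^2P(\eta>R)+E_\theta b_2^\pi\lesssim R^{-\alpha}.$$

Hence

$$D(\theta)\ge E[|S|^2;\eta>R]-CR^{-\alpha}. \tag{3.1}$$

Fix a unit vector $e$. For $t\ge8$ let

$$\Omega_t=\{|X_j-X_1-(j-1)te|\le t/4,\ j=2,\dots,n\}.$$

On $\Omega_t$ all distances between observations are of order $t$. By (A.1) and (A.2) of the Appendix, $m_0\asymp t^{-(n-1)a}$ there, so that $P(\Omega_t)\asymp t^{-N}$. The same bounds show that the flat posterior gives mass at least $c>0$ to each of the unit balls about $X_1$ and $X_2$. Thus $P(|U_0|\ge t/2\mid Y)\ge c^2$ on $\Omega_t$.

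It follows that $E[|S|^2\mid Y]\gtrsim t^2$ on $\Omega_t$, and that $\Omega_t\subset\{\eta>R\}$ for $t\ge C_0R$, with $C_0$ a large constant. The events $\Omega_t$ with $t=2^jC_0R$, $j\ge0$, are disjoint. Therefore

$$E[|S|^2;\eta>R]\gtrsim\sum_{j\ge0}(2^jC_0R)^{-\alpha}\gtrsim R^{-\alpha}/\alpha.$$

By (3.1), $D(\theta)\ge(c'/\alpha-C)R^{-\alpha}$, which is positive when $\alpha$ is small. □

For the rest of this section, $n=2$ and (2.2) holds. Thus $2<\nu<4$ and $\alpha=\nu-2$. For $|\omega|\le1$ and $k>0$ define

$$\Phi_k(\omega)=\lim_{\varepsilon\to0}\int_{|u|>\varepsilon}\left\{\frac14-\frac1{\big[1+(1+2\omega\cdot u+|u|^2)^{k/2}\big]^2}\right\}\frac{du}{|u|^{p+\alpha}}. \tag{3.2}$$

The expression in braces is bounded. Near $u=0$ it is a linear function of $u$ plus $O(|u|^2)$, uniformly in $\omega$. The limit is therefore uniform, and $\Phi_k$ is continuous on the closed unit ball. On the unit sphere it has the constant value

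$$I(k)=\mathrm{p.v.}\int_{\mathbb R^p}\left\{\frac14-\frac1{(1+|y|^k)^2}\right\}\frac{dy}{|y-e|^{p+\nu-2}},\qquad|e|=1. \tag{3.3}$$

**Lemma 3.1.** *For the prior (2.3) with $0<k<a$,*

$$R_\theta^\alpha D(\theta)-2c_f\,\Phi_k(\theta/R_\theta)\longrightarrow0$$

*as $R_\theta\to\infty$, uniformly over $\theta\in\mathbb R^p$ and $A\ge1$.*

**Lemma 3.2.** (a) *There is $k^*\in[0,\infty)$ such that $I(k)>0$ for $0<k<k^*$ and $I(k)<0$ for $k>k^*$. If $\alpha<p$ then $k^*>2(p-\alpha)$. Otherwise $k^*=0$.*

(b) *If $p\ge4$, then $k^*>p$ for all $\nu\in(2,4)$. If $p\le3$, the equation $I(p)=0$ has a unique solution $\nu_p$ in $(2,4)$, and*

$$2+p/2<\nu_p<\min(4,p+2).$$

*Moreover $k^*>p$ for $\nu<\nu_p$, and $k^*<p$ for $\nu>\nu_p$.*

These two lemmas give the second existence result.

**Theorem 3.2.** *Let $n=2$ and $2<\nu<4$, and assume (2.1) and (2.2). Let $\pi$ be the prior (2.3) with $0<k<p+\nu$.*

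(a) *If $k<k^*$, then for all sufficiently large $A$ the estimator $\delta_\pi$ is minimax, and $D(\theta)\ge cR_\theta^{2-\nu}$ for all $\theta$, with $c>0$.*

(b) *If $k>k^*$, then $\delta_\pi$ is not minimax for any $A\ge1$.*

*In particular, a Student $t$ prior gives a proper Bayes minimax estimator if $p\ge4$, or if $p\le3$ and $\nu<\nu_p$.*

**Proof.** Clearly $\Phi_k(0)>0$. For $\omega\ne0$ put $y=(\omega+u)/|\omega|$. The weighted arithmetic–geometric mean inequality gives

$$1+2\omega\cdot u+|u|^2=1-|\omega|^2+|\omega|^2|y|^2\ge|y|^{2|\omega|^2}.$$

Hence $\Phi_k(\omega)\ge|\omega|^{-\alpha}I(k|\omega|^2)$. If $k<k^*$, the continuous function $\Phi_k$ thus has a positive minimum on the closed ball. Since $R_\theta\ge A$, part (a) follows from Lemma 3.1.

For (b), fix $A$ and let $|\theta|\to\infty$. Then $R_\theta^\alpha D(\theta)\to2c_fI(k)<0$. For the last assertion, take $p<k<\min(k^*,p+\nu)$, as Lemma 3.2(b) permits. □

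**Comment (Admissibility).** The proper Bayes estimators above are admissible. For $n=2$, so are the generalized Bayes estimators with $\max(0,p-\alpha)<k\le p$.

To see this, let $\varphi$ be a Lipschitz function equal to 1 on the unit ball and supported in the ball of radius 2, and put $\varphi_s=\varphi(\cdot/s)$. Apply the Cauchy–Schwarz argument of Lemma 2.2 to the posterior under $\pi$. It bounds the excess Bayes risk of $\delta_\pi$ under the prior $\pi\varphi_s^2$ by

$$\int\pi(\theta)E_\theta\big[|U_\pi|^2(\varphi_s(\theta')-\varphi_s(\theta))^2\big]d\theta\lesssim s^{-\alpha}\int_{|\theta|\le2s}\pi(\theta)\,d\theta.$$

Here we used (2.4) and the symmetry of the joint measure of $(\theta,\theta')$. The bound tends to 0, so Blyth's method [2] applies. Thus admissible minimax estimators of the form above exist throughout the range $2<\nu<\min(4,p+2)$.

We turn to the converse, in which $\pi$ is an arbitrary probability measure. Let $M(x)=\int f(x-\theta)\,\pi(d\theta)$ be the marginal density of one observation. We first pass to a large-scale limit, where minimaxity itself supplies the regularity we need.

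For $x,y\in\mathbb R^p$ write $u=y-x$. For $w:\mathbb R^p\to[0,\infty]$ put

$$\sigma_w(x,y)=\frac{w(y)}{w(x)+w(y)},$$

which is defined unless $w(x)$ and $w(y)$ are both zero or both infinite. Also put

$$\mathcal E(\psi)=\iint(\psi(x)-\psi(y))^2|u|^{-p-\alpha}\,dx\,dy.$$

**Lemma 3.3.** *Suppose that $\pi$ is proper and $\delta_\pi$ is minimax. Let $R_j\to\infty$ and $\ell_jR_j^a\to\infty$. Along a subsequence, $w_j=M(R_j\,\cdot)/\ell_j$ converges almost everywhere to some $w:\mathbb R^p\to[0,\infty]$, and $\Delta_j(x,y)=\delta_\pi(R_jx,R_jy)/R_j$ converges weakly in $L^2_{\rm loc}(\{x\ne y\})$ to a symmetric function $\Delta$. With $\Gamma=\Delta-(x+y)/2$, the following hold.*

(a) *$\Delta=x+\sigma_w(x,y)u$ almost everywhere on the set where $\sigma_w$ is defined.*

(b) *$\iint_{|x|\le s}|\Gamma|^2|u|^{-a}\,dx\,dy\le Cs^{p-\alpha}$ for all $s>0$.*

(c) *$\iint B_\psi|u|^{-a}\,dx\,dy\le0$ for every bounded, compactly supported $\psi\ge0$ with $\mathcal E(\psi)<\infty$, where*

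$$\begin{aligned}B_\psi&=\psi(x)\big(|\Delta-x|^2-\tfrac14|u|^2\big)+\psi(y)\big(|\Delta-y|^2-\tfrac14|u|^2\big)\\&=(\psi(x)+\psi(y))|\Gamma|^2+(\psi(x)-\psi(y))\,\Gamma\cdot u.\end{aligned} \tag{3.4}$$

The next lemma is a comparison principle for these limits. The way it uses a set of positive measure to lift a barrier is borrowed from the regularity theory of integro-differential equations; see Silvestre [13].

**Lemma 3.4.** *Let $k>\max\{k^*,\,p-\min(1,\alpha)\}$. There are $r_0\ge1$, $h_0>1$ and $\zeta\in(0,1)$ such that every limit $w$ in Lemma 3.3 with*

$$\mathrm{vol}\{|x|\le r_0:w(x)<h_0\}\le\zeta$$

*satisfies $w(x)\ge\langle x\rangle^{-k}$ almost everywhere.*

**Theorem 3.3.** *Let $n=2$, $p\le3$ and $\nu_p<\nu<4$, and assume (2.1) and (2.2). Let $\pi$ be any probability measure such that*

$$\limsup_{R\to\infty}\ R^{p+\nu}\inf_{|x|\le R}M(x)=\infty. \tag{3.5}$$

*Then $\delta_\pi$ is not minimax. Condition (3.5) holds, in particular, if $\pi$ has a density with $\pi(\theta)/f(\theta)\to\infty$ as $|\theta|\to\infty$.*

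**Proof.** Suppose that $\delta_\pi$ is minimax. Since $k^*<p$, we may choose $k<k'<p$ with $k$ as in Lemma 3.4. Choose $\Lambda>1$ so large that $\langle\Lambda r_0\rangle^{-k}>h_0\Lambda^{-k'}$. Call a pair $(R,\ell)$ *good* if

$$\mathrm{vol}\{|x|\le r_0:M(Rx)<h_0\ell\}\le\zeta.$$

We claim that there is $C_1$ such that, if $(R,\ell)$ is good with $R\ge C_1$ and $\ell R^a\ge C_1$, then $(\Lambda R,\Lambda^{-k'}\ell)$ is good.

If not, take counterexamples $(R_j,\ell_j)$ with $R_j\to\infty$ and $\ell_jR_j^a\to\infty$, and pass to a limit $w$ by Lemma 3.3. By Fatou's lemma, $w$ satisfies the hypothesis of Lemma 3.4. Hence $w>h_0\Lambda^{-k'}$ almost everywhere on $\{|x|\le\Lambda r_0\}$. The part of this ball where $w_j<h_0\Lambda^{-k'}$ therefore has volume tending to 0. So $(\Lambda R_j,\Lambda^{-k'}\ell_j)$ is eventually good, a contradiction.

By (3.5) there is a good pair with $R\ge C_1$ and $\ell R^a\ge C_1$. Both inequalities are preserved at each step, because $k'<a$. Hence $(\Lambda^iR,\Lambda^{-ik'}\ell)$ is good for all $i\ge0$. The ball of radius $r_0$ has volume at least 2, so

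$$1=\int M\ge h_0\,\ell R^p\,\Lambda^{i(p-k')}\qquad\text{for all }i.$$

This is impossible, since $k'<p$.

The last assertion holds because $M$ is bounded below on compact sets and $M(x)\gtrsim\pi\{\theta:|\theta-x|\le1\}$. □

Priors with lighter tails than $f$ also fail, for all $p$ and all $\nu\in(2,4)$. Suppose that, outside a bounded set, $\pi$ has a density which is $o(f)$. For fixed $x\ne y$ we have $m_\pi(Rx,Ry)\gtrsim R^{-2a}$. For every $\tau>0$, the bound $f*f\lesssim f$ gives

$$\int_{|t|>\tau R}(1+|t|/R)f(Rx-t)f(Ry-t)\,\pi(dt)=o(R^{-2a}).$$

Hence $\Delta=0$ in Lemma 3.3, which contradicts part (b) of that lemma.

## 4. Examples

**Example 4.1.** *Two Student $t$ observations.* Let $2<\nu<4$, and take a Student $t$ prior with $d<\nu$ degrees of freedom and a sufficiently large scale. Since $k^*>2(p+2-\nu)$ when $\nu<p+2$, Theorem 3.2 gives a proper Bayes minimax estimator whenever

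$$0<d\le p+4-2\nu.$$

This includes the Cauchy prior for $(p,\nu)=(3,3)$ and $(2,5/2)$, and the prior with $d=1/2$ for $(p,\nu)=(1,9/4)$. The thresholds satisfy

$$5/2<\nu_1<3,\qquad3<\nu_2<4,\qquad7/2<\nu_3<4.$$

In particular, the bivariate Student $t$ law with 3 degrees of freedom admits a proper Bayes minimax estimator, with $d$ small.

**Example 4.2.** *Dependence on the sample size.* Consider the univariate Student $t$ law with $2<\nu<\nu_1$. Among all sample sizes $n\ge1$, a proper Bayes minimax estimator exists *if and only if $n=2$.*

Existence for $n=2$ is Theorem 3.2. For other $n$ we use Stein's theorem [14]: if $p=1$ and $E[(E[S^2\mid Y])^{3/2}]<\infty$, then $\delta_0$ is admissible. For $n=1$ this condition is finiteness of the variance. For $n\ge3$ it holds because the median of the first three observations is equivariant and has a finite third absolute moment. By strict convexity of the loss, $\delta_0$ is then the only minimax estimator.

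Finally, $\delta_0$ is not proper Bayes. If it were Bayes for a prior with characteristic function $\hat\pi$, then $E[S\mid X]=0$ would give $\hat\pi(\xi)E[Se^{-i\xi S}]=0$ for all $\xi$. Differentiating the second factor at 0 would give $E[S^2]=0$.

**Example 4.3.** *Larger samples.* The Student $t$ densities satisfy (2.1) with a single constant $K$ for $\nu$ in any compact subset of $(0,\infty)$. Theorem 3.1 therefore applies, in every dimension, to three observations with $\nu$ slightly above 1, to four observations with $\nu$ slightly above $2/3$, and so on. In the latter case a single observation does not even have a mean.

## 5. Conclusions

We have shown that dimension five is not a general barrier to proper Bayes minimaxity under quadratic loss. For each $n\ge2$ there is a range of Student $t$ models, depending on $p$, in which an ordinary Student $t$ prior gives a minimax estimator. This holds in every dimension. For two observations with $2<\nu<4$, the sign of the integral $I(p)$ in (3.3), when it is nonzero, decides whether some proper prior with tails heavier than $f$ does so.

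Several cases are not settled here. Theorem 3.3 does not cover the endpoint $\nu=\nu_p$. Nor does it cover all priors violating (3.5), notably those with tails of exactly the order of $f$. For such priors a third posterior peak, at the center of the prior, survives in the limit, and our comparison argument does not apply. We have not treated $(n-1)\nu\ge4$, and for $n\ge3$ we do not know the largest possible $\varepsilon$ in Theorem 3.1.

## Appendix A

**Proof of Lemma 2.1.** Put $W_i=\prod_{j\ne i}\langle x_j-x_i\rangle^{-a}$. If $x_i$ is the observation nearest to a point $s$, then $|x_j-x_i|\le2|x_j-s|$ for all $j$. Hence

$$L(s)\lesssim\langle x_i-s\rangle^{-a}W_i\quad\text{if $x_i$ is nearest to $s$},\qquad L(s)\asymp W_i\quad\text{if }|s-x_i|\le1. \tag{A.1}$$

For $t\ge0$ define

$$\gamma(x,t)=\frac1{\pi(x)}\int_{|z|>t}\langle z\rangle^{-a}\pi(x+z)\,dz.$$

The region $R_{x+z}\ge R_x/2$ contributes $O(\langle t\rangle^{-\nu})$. On the remaining region, $R_x/2\le|z|\le2R_x$ and $|x+z|\le R_x$. It contributes only if $t\le2R_x$, and then at most

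$$CR_x^{k-a}\int_{|y|\le R_x}\langle y\rangle^{-k}dy\lesssim R_x^{-\kappa},$$

for any $0<\kappa\le\frac12\min(\nu,a-k,1)$. Thus

$$\gamma(x,t)\lesssim\langle t\rangle^{-\nu}+R_x^{-\kappa}1\{t\le2R_x\}\lesssim\langle t\rangle^{-\kappa}.$$

Together with (A.1), this gives

$$m_\pi(x)\asymp\max_i\pi(x_i)W_i. \tag{A.2}$$

It also gives (2.6), whose left-hand side is at most $C\sum_i\gamma(x_i,t)$.

Now let $x_i$ be nearest to $\theta$ and $x_l$ nearest to $\theta'$. If $|U_\pi|>3t$, then at least one of

$$|x_i-\theta|>t,\qquad|x_l-\theta'|>t,\qquad|x_l-x_i|>t$$

occurs. The first event has probability $O(t^{-n\nu})$.

For the second, (A.1) and (A.2) give $L(\theta)/m_\pi\lesssim\sum_i\langle x_i-\theta\rangle^{-a}/\pi(x_i)$. Its probability is therefore at most

$$C\sum_i\iint\frac{\langle x_i-\theta\rangle^{-a}}{\pi(x_i)}\,\pi(\theta')L(\theta')\,1\Big\{\min_j|x_j-\theta'|>t\Big\}\,dx\,d\theta'.$$

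Integrate first over the $x_j$ with $j\ne i$, and then over $\theta'$. The result is at most $Ct^{-N}\sup_x\gamma(x,t)\lesssim t^{-N-\kappa}$. The third event is impossible when the sample has diameter at most $t$, so (2.5) is proved.

The posterior probability that $x_l$ is nearest to $\theta'$ is at most $C\min\{1,\pi(x_l)W_l/(\pi(x_i)W_i)\}$. Hence the third event has probability at most

$$C\int\langle x-\theta\rangle^{-a}\int_{|y|>t}|y|^{-a}H\Big(y,\frac{\pi(x+y)}{\pi(x)}\Big)\,dy\,dx, \tag{A.3}$$

where

$$H(y,r)=\int\min\Big\{\prod_{j=1}^{n-2}\langle z_j\rangle^{-a},\ r\prod_{j=1}^{n-2}\langle z_j-y\rangle^{-a}\Big\}\,dz.$$

We bound $H$ in each of the three cases of the lemma.

- If $n=2$, then $H=\min(1,r)\le r^{p/a}$.
- If $n=3$, split the integral according to whether $|z|\le|z-y|$, and use $\int\min(|z|^{-a},s)\,dz=Cs^{\nu/a}$. This gives $H\lesssim(r^{\nu/a}+r^{p/a})|y|^{-\nu}$.
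- If $\nu<p$, bound the minimum by the geometric mean. Since $p<a<2p$, we have $\int|z|^{-a/2}|z-y|^{-a/2}dz=C|y|^{-\nu}$. Thus $H\lesssim r^{1/2}|y|^{-(n-2)\nu}$.

In every case $H$ is bounded by at most two terms of the form $Cr^\lambda|y|^{-(n-2)\nu}$, with $\lambda>0$ and $s=\lambda k<p$. For such $s$,

$$\int_{|y|>t}|y|^{-p-N}(R_x/R_{x+y})^s\,dy\lesssim t^{-N}\min\{1,(R_x/t)^s\}.$$

Indeed, if $t\ge2R_x$, then $R_{x+y}\ge|y|/2$. If $t<2R_x$, the region $R_{x+y}\ge R_x/2$ contributes $O(t^{-N})$. The rest contributes at most $CR_x^{s-p-N}\int_{|z|\le R_x}|z|^{-s}dz\lesssim R_x^{-N}$.

For $k=0$ this proves (2.4). For $k>0$, decrease $\kappa$ so that $\kappa\le s$ for each exponent $s$ that occurs, and use $R_x\le2R_\theta\langle x-\theta\rangle$ in (A.3). The remaining integral converges because $\kappa<\nu$.

All the conditions used on the exponents are strict inequalities, which gives the local uniformity in $\nu$. □

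**Proof of Lemma 2.2.** Write $\phi=\varphi(\cdot/R)$ and $\delta=\delta_0+g(\delta_0,Y)$, and condition on $Y$ throughout. Then $G=2g\cdot S-|g|^2\le|S|^2$. After the substitution $x=\theta-S$,

$$\begin{aligned}\int\phi^2(\theta)E_\theta G\,d\theta&=\int\Big\{2g(x,Y)\cdot E[S\phi^2(x+S)]-|g(x,Y)|^2E\phi^2(x+S)\Big\}dx\\&\le\int\frac{|E[S\phi^2(x+S)]|^2}{E\phi^2(x+S)}\,dx,\end{aligned}$$

with $0/0=0$. Since $S$ is centered,

$$E[S\phi^2(x+S)]=\tfrac12E\big[(S-S')\{\phi^2(x+S)-\phi^2(x+S')\}\big].$$

By the Cauchy–Schwarz inequality, the last integrand is at most $E[|U_0|^2\{\phi(x+S)-\phi(x+S')\}^2]$. Finally,

$$\int\{\phi(x+z)-\phi(x)\}^2dx\le C_\varphi R^p\min(1,|z|^2/R^2).$$

Integrating over $Y$ in $\Omega$ gives (2.7). □

**Proof of Lemma 2.3.** Let $0\le\chi\le1$ be smooth, equal to 1 for $|z|\le1/2$ and to 0 for $|z|\ge3/4$. Put

$$\rho(z)=1+\chi(z/R)\{\pi(\theta+z)/\pi(\theta)-1\}.$$

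Then $\rho\asymp1$, $|\nabla\rho|\lesssim R^{-1}$ and $|\nabla^2\rho|\lesssim R^{-2}$. Let $\delta_*$ be the Bayes estimator for the prior $\rho(\cdot-\theta)$. If $\mu$ is the law of $S$ given $Y$, then $\delta_*=\delta_0+g(S)$, where

$$g(z)=\frac{\int s\,\{\rho(s-z)-\rho(-z)\}\,\mu(ds)}{\int\rho(s-z)\,\mu(ds)}.$$

The term $\rho(-z)$ may be inserted because $\mu$ is centered.

The function $|s|\min(1,|s|/R)$ is comparable to the convex function $(R^2+|s|^2)^{1/2}-R$. By Jensen's inequality, its integral against $\mu$ is $O(\eta)$. Hence $|g|\lesssim\eta$ and $|\nabla g|\lesssim\eta/R$, so that $|g(z)-g(0)|\lesssim\eta\min(1,|z|/R)$. The conditional expected gain of $\delta_*$ is therefore

$$E\big[2\{g(S)-g(0)\}\cdot S-|g(S)|^2\mid Y\big]=O(\eta^2).$$

It remains to compare $\delta_*$ with $\delta_\pi$. The two posteriors coincide after conditioning on $|\theta'-\theta|\le R/2$. Let $\bar u$ be the common conditional mean of $\theta'-\theta$, so that $|\bar u|\le R/2$.

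For either posterior, with mean $\delta$ and tail moments $b_j$, convexity gives $|\delta-\theta|^2\le|\bar u|^2+b_2$. Also $|\delta-\theta-\bar u|\le2b_1$, which gives $|\delta-\theta|^2\ge|\bar u|^2-2Rb_1$. Consequently

$$-b_2^\pi-2Rb_1^*\le|\delta_*-\theta|^2-|\delta_\pi-\theta|^2\le b_2^*+2Rb_1^\pi.$$

Since $b_j^*\lesssim b_j^0$ and $Rb_1^\pi\le2b_2^\pi$, we obtain (2.8). □

**Proof of Lemma 3.1.** It suffices to consider sequences along which $R=R_\theta\to\infty$ and $\theta/R\to\omega$. Fix $0<\varepsilon<1/6$ and let $\Omega=\{|Y|\le\varepsilon R\}$. Using (2.4) for $|U_0|\le3\varepsilon R$ and (2.5) beyond that,

$$E\big[|U_0|^2\min(1,|U_0|^2/R^2);\Omega\big]\lesssim R^{-\alpha}\{\varepsilon^{2-\alpha}+o(1)\}. \tag{A.4}$$

Up to a constant, this bounds $E[\eta^2+b_2^0+Rb_1^0;\Omega]$. By (2.5), $E_\theta[b_2^\pi;\Omega]=o(R^{-\alpha})$. Lemma 2.3 now gives

$$\limsup R^\alpha|E_\theta[G;\Omega]|\lesssim\varepsilon^{2-\alpha}. \tag{A.5}$$

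On $\Omega^c$, use exchangeability to assume $|Z_1|\le|Z_2|$, and write $Z_1=z$ and $Z_2=Ru$. Then

$$R^\alpha E_\theta[G;\Omega^c]=2\iint_{|z|\le R|u|,\ |Ru-z|>\varepsilon R}f(z)\,R^af(Ru)\,\frac G{R^2}\,du\,dz.$$

On this domain $|u|>\varepsilon/2$ and $R_{x_i}\le R(1+|u|)$. By (2.6), the posterior mean of the distance from $\theta'$ to the nearest observation is

$$O\big(\{R(1+|u|)\}^{1-\kappa}\big). \tag{A.6}$$

Hence $|G|\lesssim R^2(1+|u|)^2$. The integrand is thus dominated by $Cf(z)(1+|u|)^2|u|^{-a}1\{|u|>\varepsilon/2\}$, which is integrable.

Fix $z$ and $u\notin\{0,-\omega\}$, and put $r=(1+2\omega\cdot u+|u|^2)^{-k/2}$. The balls of radius $\sqrt R$ about $x_1$ and $x_2$ have unnormalized posterior masses asymptotic to $c_f\pi(\theta)|Ru|^{-a}$ and to $r$ times this quantity, respectively. By (2.6), their complement has posterior probability tending to 0. Together with (A.6), this shows that

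$$\frac{\delta_\pi-\theta}R\longrightarrow\frac r{1+r}\,u.$$

By symmetry of $f$, $\delta_0=(X_1+X_2)/2$, so $(\delta_0-\theta)/R\to u/2$. By dominated convergence, $R^\alpha E_\theta[G;\Omega^c]$ tends to $2c_f$ times the truncated integral in (3.2). Letting $\varepsilon\to0$ and using (A.5) completes the proof. □

**Proof of Lemma 3.2.** We fold the integral (3.3) by inversion in the unit sphere, a device familiar from fractional Hardy inequalities [8]. Put $b=p-\alpha$, $t=\log|y|$ and $T_c=\tanh(ct/2)$. The expression in braces in (3.3) equals $(2T_k-T_k^2)/4$.

In the principal value, the ball $\{|y-e|<\varepsilon\}$ may be replaced by the inversion-invariant set $\{|y-e|^2<\varepsilon^2|y|\}$. The symmetric difference has volume $O(\varepsilon^{p+1})$, so the error is $O(\varepsilon^{2-\alpha})$. The map $y\mapsto y/|y|^2$ changes the sign of $t$ and multiplies the measure $|y-e|^{-p-\alpha}dy$ by $|y|^{-b}$. Adding the contributions of $|y|>1$ and $|y|<1$ gives

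$$I(k)=\int_0^\infty T_k(2T_b-T_k)\,d\mu_\alpha,\qquad d\mu_\alpha=\tfrac12\cosh(bt/2)\,J_\alpha(t)\,dt, \tag{A.7}$$

where

$$J_\alpha(t)=\int_{|\xi|=1}(2\cosh t-2\xi\cdot e)^{-(p+\alpha)/2}\,d\xi.$$

For $p=1$ this is a sum over $\xi=\pm1$. The density of $\mu_\alpha$ is of order $t^{-1-\alpha}$ at 0 and decays exponentially at infinity.

(a) If $b\le0$, the integrand in (A.7) is negative. Let $b>0$. For $k\le2b$ it is positive, because $T_k\le T_{2b}<2T_b$. In general $I(k)$ has the sign of $2-q(k)$, where

$$q(k)=\int T_k^2\,d\mu_\alpha\Big/\int T_kT_b\,d\mu_\alpha.$$

The function

$$\epsilon_k(t)=kt/\sinh(kt)=k\,\partial_k\log T_k=t\,\partial_t\log T_k$$

is positive and decreases in both $k$ and $t$. Hence $T_k/T_b$ is non-increasing in $t$ for $k\ge b$. Let $E_1$ and $E_2$ be expectations under the probability measures proportional to $T_k^2\,d\mu_\alpha$ and $T_kT_b\,d\mu_\alpha$. Their likelihood ratio is monotone, so $E_1\epsilon_k\ge E_2\epsilon_k$. Therefore

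$$kq'(k)/q(k)=2E_1\epsilon_k-E_2\epsilon_k>0\qquad(k\ge b).$$

By the Cauchy–Schwarz inequality, $q(k)^2\ge\int T_k^2d\mu_\alpha/\int T_b^2d\mu_\alpha$. This tends to infinity with $k$, because $\mu_\alpha$ has infinite mass. So $q$ crosses the value 2 exactly once, at a point $k^*>2b$.

(b) If $p\ge4$ or $\alpha\le p/2$, then $p\le2b<k^*$. Let $p\le3$, and write $I_\alpha$ for $I(p)$, which is continuous in $\alpha\in(0,2)$. It is negative for $\alpha\ge p$. It tends to $-\infty$ as $\alpha\to2$, because the integrand in (A.7) is asymptotic to $p(p-2\alpha)t^2/4$ at 0. It remains to show that $I_\alpha\le0$ implies $I_{\alpha'}<0$ for $\alpha'>\alpha$.

We may assume $0<b<p/2$. Then $F=T_p(2T_b-T_p)$ changes sign once, from negative to positive, at some $t_0$.

The ratio $r=d\mu_{\alpha'}/d\mu_\alpha$ is non-increasing when $\alpha'<p$, which is the only case left to consider. This is clear for the factor $\cosh(b't/2)/\cosh(bt/2)$, where $b'=p-\alpha'$. For the other factor, put $s=(p+\alpha)/2$ and $d=2\cosh t-2\xi\cdot e$. Then

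$$-\partial_t\log J_\alpha=2s\sinh t\ \frac{\int d^{-s-1}d\xi}{\int d^{-s}d\xi},$$

which increases with $s$ by log-convexity of moments. Since $T_{b'}<T_b$, we conclude that

$$I_{\alpha'}<\int Fr\,d\mu_\alpha\le r(t_0)I_\alpha\le0.\qquad\square$$

**Proof of Lemma 3.3.** Write $R=R_j$, and let $Q$ denote a compact subset of $\{x\ne y\}$.

*Step 1: the form of the estimator.* Let $(x,y)\in Q$ and let $\tau>0$ be small. Outside the balls of radius $\tau R$ about $Rx$ and $Ry$,

$$(1+|t|/R)f(Rx-t)f(Ry-t)\le C_\tau R^{-2a}.$$

Since $\pi$ is a probability measure, the unnormalized posterior mass of the first ball is

$$c_f|Ru|^{-a}\{1+O(\tau)+o(1)\}\{M(Rx)+O_\tau(R^{-a})\},$$

and similarly for the second. Now $\ell_jR^a\to\infty$, and $\tau$ is arbitrary. It follows that, for each $c>0$,

$$\Delta_j-x-\sigma_{w_j}(x,y)u\to0\quad\text{uniformly on }Q\cap\{w_j(x)+w_j(y)\ge c\}. \tag{A.8}$$

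*Step 2: the minimaxity inequality.* Let $\varphi$ be Lipschitz with compact support, and let $0<\varepsilon<1/6$. Integrate $D(\theta)\ge0$ against $\varphi^2(\theta/R)$. By (2.7) and (A.4),

$$\begin{aligned}&\int\varphi^2(\theta/R)E_\theta[|\delta_\pi-\theta|^2;|Y|>\varepsilon R]\,d\theta\\&\qquad\le R^pE[|S|^2;|Y|>\varepsilon R]\int\varphi^2+C_\varphi R^{p-\alpha}\{\varepsilon^{2-\alpha}+o(1)\}.\end{aligned}$$

As in the proof of Lemma 3.1,

$$R^\alpha E[|S|^2;|Y|>\varepsilon R]\to2c_f\int_{|u|>\varepsilon}\tfrac14|u|^{2-a}du.$$

On the left-hand side, keep only the samples $(Rx,Ry)$ with $(x,y)\in Q\subset\{|u|>\varepsilon\}$ and $|Rx-\theta|\le\sqrt R$, together with the same samples in reverse order. This gives the lower bound

$$\{2c_f+o(1)\}R^{p-\alpha}\iint_Q\{\varphi^2(x)-o(1)\}_+\{|\Delta_j-x|-o(1)\}_+^2\,|u|^{-a}\,dx\,dy.$$

Taking $\varphi=1$ on a large ball shows that $\Delta_j$ is bounded in $L^2(Q)$. The $o(1)$ terms may then be removed, and

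$$\limsup_j\iint_Q\varphi^2(x)|\Delta_j-x|^2|u|^{-a}\le\iint_{|u|>\varepsilon}\tfrac14\varphi^2(x)|u|^{2-a}+C_\varphi\varepsilon^{2-\alpha}. \tag{A.9}$$

Pass to a weak limit $\Delta$. By lower semicontinuity, exhaustion by sets $Q$, and symmetry,

$$\iint_{|u|>\varepsilon}B_{\varphi^2}|u|^{-a}\le2C_\varphi\varepsilon^{2-\alpha}.$$

From the second form in (3.4),

$$B_{\varphi^2}\ge\tfrac12\{\varphi^2(x)+\varphi^2(y)\}|\Gamma|^2-\{\varphi(x)-\varphi(y)\}^2|u|^2. \tag{A.10}$$

Letting $\varepsilon\to0$ gives $\iint\varphi^2(x)|\Gamma|^2|u|^{-a}\le\mathcal E(\varphi)$. Dilating $\varphi$ proves (b). Dominated convergence then gives (c) for $\psi=\varphi^2$.

For a smooth, compactly supported $\psi\ge0$, apply this to $\varphi=\chi\sqrt{\psi+\tau}$, where $\chi$ is a cutoff equal to 1 on the support of $\psi$, and let $\tau\to0$. For general $\psi$ as in (c), mollifications converge to $\psi$ boundedly almost everywhere and in the seminorm $\mathcal E^{1/2}$. By (b) and the Cauchy–Schwarz inequality, (c) passes to the limit.

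*Step 3: compactness of $w_j$.* Put $\Gamma_j=\Delta_j-(x+y)/2$. Given $Q$, choose $\varepsilon$ with $Q\subset\{|u|>\varepsilon\}$. Enlarge $Q$ to a symmetric compact subset of $\{|u|>\varepsilon\}$ whose complement contributes at most 1 to the right-hand side of (A.9). Then (A.9) and (A.10), applied to $\Delta_j$, give

$$\limsup_j\iint_Q\varphi^2(x)|\Gamma_j|^2|u|^{-a}\le C'_\varphi,$$

with $C'_\varphi$ independent of $Q$.

Let $F_j=w_j/(1+w_j)$. Then

$$|F_j(x)-F_j(y)|\le\min\{|2\sigma_{w_j}-1|,\ w_j(x)+w_j(y)\}.$$

By (A.8), this is at most $2|\Gamma_j|/|u|+o(1)$, uniformly on $Q$.

Let $F_j^\varepsilon(x)$ be the average of $F_j$ over $\{y:\varepsilon\le|y-x|\le2\varepsilon\}$. The last two bounds show that, on each ball,

$$\limsup_j\|F_j-F_j^\varepsilon\|_2^2\le C\varepsilon^\alpha.$$

For fixed $\varepsilon$, the functions $F_j^\varepsilon$ are bounded and equicontinuous. Hence $(F_j)$ is relatively compact in $L^2_{\rm loc}$, and a subsequence of $(w_j)$ converges almost everywhere in $[0,\infty]$. Part (a) now follows from (A.8). □

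**Proof of Lemma 3.4.** Put $v(x)=\langle x\rangle^{-k}$ and $\psi=(v-w)_+$. We first show that Lemma 3.3(c) holds for this $\psi$.

By Lemma 3.3(a), $|2\sigma_w-1|=2|\Gamma|/|u|$ whenever $w(x)\ne w(y)$. In that case, for every $m>0$,

$$|\min(w(x),m)-\min(w(y),m)|\le2m|2\sigma_w-1|.$$

Let $\psi_s=\chi(\cdot/s)\psi$ for $s\ge1$, where $0\le\chi\le1$ is Lipschitz, compactly supported and equal to 1 near 0. For $|x|\le|y|$ we obtain, uniformly in $s$,

$$|\psi_s(x)-\psi_s(y)|\le Cv(x)\{\min(1,|u|/\langle x\rangle)+|\Gamma|/|u|\},$$

and consequently

$$|B_{\psi_s}|\le Cv(x)\{|\Gamma|^2+|u|^2\min(1,|u|^2/\langle x\rangle^2)\}.$$

By Lemma 3.3(b), the integral of the right-hand side against $|u|^{-a}$ is at most $C\sum_{j\ge0}2^{j(p-\alpha-k)}$, which is finite. The same estimate shows that $\mathcal E(\psi_s)<\infty$. Dominated convergence therefore gives

$$\iint B_\psi|u|^{-a}\le0, \tag{A.11}$$

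and the integral converges absolutely.

Next we bound $B_\psi$ from below. Take $h_0=2^{k+1}$. For $|u|\le1$ we have $\sigma_v\le2^k/(1+2^k)$. Put

$$c_0=\Big(\frac{h_0}{1+h_0}\Big)^2-\Big(\frac{2^k}{1+2^k}\Big)^2>0,$$

$$\beta(x,y)=\sigma_v(x,y)^2-\tfrac14+c_0\,1\{|u|\le1,\ w(y)\ge h_0\}.$$

We claim that, almost everywhere,

$$B_\psi\ge|u|^2\{\psi(x)\beta(x,y)+\psi(y)\beta(y,x)\}. \tag{A.12}$$

Both sides are linear in $\psi$, and $\psi=\int_0^1v\,1_{O_\tau}\,d\tau$, where $O_\tau=\{w<\tau v\}$. It is thus enough to check (A.12) for $v1_{O_\tau}$. Up to symmetry, there are two nontrivial cases.

- If $x,y\in O_\tau$, the indicators in $\beta$ vanish, since $w<1$ at both points. The inequality then says that $z\mapsto v(x)|z-x|^2+v(y)|z-y|^2$ is minimized at $z=x+\sigma_vu$, which is true.
- If $x\in O_\tau$ and $y\notin O_\tau$, then $\sigma_w$ is defined, $|\Delta-x|=\sigma_w|u|$, and $\sigma_w\ge\sigma_v$. If also $|u|\le1$ and $w(y)\ge h_0$, then $\sigma_w\ge h_0/(1+h_0)$, so that $\sigma_w^2\ge\sigma_v^2+c_0$.

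This proves (A.12).

Integrate (A.12) against $|u|^{-a}$ over $\{|u|>\varepsilon\}$. The two terms on the right may be integrated separately. Indeed $|\sigma_v^2-\frac14|\le C\min(1,|u|/\langle x\rangle)$ and $k+\min(1,\alpha)>p$, while the indicator terms are non-negative. Let $\varepsilon\to0$, using (3.2) and dominated convergence for the first part of $\beta$, and monotone convergence for the second. With (A.11) we obtain

$$\int\psi(x)\left\{-\langle x\rangle^{-\alpha}\Phi_k\Big(\frac x{\langle x\rangle}\Big)+c_0\int_{|u|\le1,\ w(x+u)\ge h_0}\frac{du}{|u|^{p+\alpha}}\right\}dx\le0. \tag{A.13}$$

Since $I(k)<0$ and $\Phi_k$ is continuous, there is $r_0>1$ such that the first term in braces is positive for $|x|\ge r_0-1$.

For $|x|<r_0-1$, the hypothesis removes a set of volume at most $\zeta$ from the unit ball in the inner integral. That integral is therefore at least $\int_{r\le|u|\le1}|u|^{-p-\alpha}du$, where $r$ is the radius of a ball of volume $\zeta$. This lower bound tends to infinity as $\zeta\to0$. Choose $\zeta$ so that it exceeds $\sup|\Phi_k|/c_0$.

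The expression in braces in (A.13) is then positive for every $x$. Hence $\psi=0$ almost everywhere, that is, $w\ge v$. □
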